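# A Sharp Efficiency Bound for the Cumulative Loss in Gradient-Free Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Newton-type stochastic approximation is asymptotically optimal for root-finding, but it is only known to be near-optimal when a loss is minimized from noisy values alone. This paper finds the exact optimum in the latter setting for the expected cumulative excess loss (regret). The loss has $p$ arguments, an unknown minimum value, and a unique interior minimizer near which the Hessian is Hölder continuous and positive definite. It need not be convex. If the number $n$ of measurements is known, the local asymptotic minimax cumulative loss is $\sigma p\sqrt n$, whatever the Hessian, where $\sigma^2$ is the noise variance at the minimizer. A second-order simultaneous perturbation algorithm attains this value. Every method that attains it must learn the Hessian, in the sense that the normalized scatter matrix of its measurement points converges to the inverse Hessian, on average over nearby losses. If $n$ is unknown, the optimum grows by a factor between $\sqrt{9/8}$ and $\sqrt2$, which tends to $\sqrt2$ as $p$ grows. The lower bounds hold for Gaussian, Bernoulli and other natural exponential families. The upper bounds require martingale difference noise with eight moments and a variance that is Hölder continuous at the minimizer. All limits in $n$ are taken with $p$ fixed.**

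***Index Terms*—Asymptotic efficiency, continuum-armed bandit, Hessian estimation, Kiefer–Wolfowitz problem, regret, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

Adaptive SPSA, developed by Spall [18], [19] from the first-order method of [17], runs a stochastic Newton recursion alongside an estimate of the Jacobian or Hessian matrix. Its efficiency theory is uneven. With noisy gradients, it is asymptotically optimal. With noisy values of the loss $L$, the setting of Kiefer and Wolfowitz [12], it is shown to be only near-optimal, and it is not compared with all possible algorithms. This raises two questions. What is exactly optimal in the gradient-free setting? And is Hessian estimation needed to get there, or could a device such as iterate averaging [15] replace it?

We answer both questions for the cumulative excess loss

$$R_n=\sum_{i=1}^n\,[L(x_i)-L(\theta^*)],$$

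where $x_1,\dots,x_n$ are the measurement points and $\theta^*$ is the minimizer. This is the relevant criterion when a system is tuned while it operates. For root-finding, the corresponding cost grows logarithmically, and efficient procedures were given by Lai and Robbins [13] and Wei [21].

The link to [19] is a boundary case. The weighting introduced there keeps the Hessian estimate consistent for perturbations as small as $k^{-1/4}$ at iteration $k$, where simple averaging fails. At precisely this size, the loss caused by perturbing balances the loss caused by estimation error.

The results are as follows. They hold under the smoothness and noise conditions in Sections II and IV, with $L(\theta^*)$ unknown.

1. With $n$ known, the local asymptotic minimax value of $ER_n/\sqrt n$ is $\sigma p$. The trade-off between cumulative loss and terminal error is also determined exactly (Theorems 1 and 2).
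2. For any method attaining $\sigma p$, the scatter matrix $Q_n=\sum_i(x_i-\bar x)(x_i-\bar x)^T$ is asymptotic to $\sigma\sqrt n\,H^{-1}$ in a locally averaged sense. Here $H$ is the Hessian at $\theta^*$ (Theorem 3).
3. With $n$ unknown, the constant is at least $\sqrt{9/8}\,\sigma p$. A Newton-type SPSA recursion attains $\sqrt2\,\sigma p$, which is optimal up to a factor tending to one as $p\to\infty$ (Theorems 1 and 4).

Earlier work gives the order of $ER_n$. Cope [5] established the order $\sqrt n$ for the Kiefer–Wolfowitz problem, and Shamir [16] proved a lower bound of order $p\sqrt n$ for quadratic losses. Upper bounds for smooth strongly convex losses [1], [9], [10] contain curvature-dependent or logarithmic factors, as do those for nonconvex losses [3]. Recent work on the terminal error [4], [22]–[24] concerns rates and their dependence on the dimension and the Hessian. To our knowledge, the optimal constant for $R_n$ has not been determined before, even for $p=1$.

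Several of our ingredients have precedents. Perturbations shaped by a curvature estimate appear in [6], [14]. Wang *et al.* [20] study immediate exploration in an approximate model of regret for scalar parametric problems. Keskin and Zeevi [11] use design dispersion and the van Trees inequality (see [7]) to obtain the order of regret in pricing. We use the version of that inequality that is applied to the posterior distribution [2].

The reason for the constant is easiest to see when $L$ is quadratic. Then

$$R_n=\tfrac12\operatorname{tr}(HQ_n)+\tfrac n2(\bar x-\theta^*)^TH(\bar x-\theta^*).$$

Because the level of $L$ is unknown, the information about $\theta^*$ is governed by the *centered* matrix $Q_n$. Regarding $\bar x$ as an estimator, the second term has posterior mean at least about $\frac12n\sigma^2\operatorname{tr}[(HQ_n)^{-1}]$. The sum is smallest when $HQ_n=\sigma\sqrt n\,I$. This reasoning applies to each realized design, so it also accounts for the exploration that an algorithm gets from its own random motion.

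Sections II and III give the algorithm and its analysis. Sections IV–VI give the lower bounds. The Appendix constructs a pilot estimate.

## II. The Problem and the Hessian-Shaped SPSA Algorithm

### A. Setting

Let $\Theta\subset\mathbb R^p$ be a compact box. A *method* chooses each $x_i\in\Theta$ as a measurable function of the earlier measurements and its own randomization, and observes $y_i=L(x_i)+\varepsilon_i$. A method may depend on $n$. It is *horizon-free* if it does not.

Let $\Im_i$ be the information available once $x_i$ has been chosen. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|u\|_H^2=u^THu$. The following conditions involve constants $B\ge1$ and $0<\alpha\le1$.

**C.1:** $L$ is measurable, $|L|\le B$, and $L(\theta)-L(\theta^*)\ge\|\theta-\theta^*\|^2/B$ on $\Theta$.

**C.2:** The ball of radius $1/B$ about $\theta^*$ lies in $\Theta$. On this ball $L$ has a continuous gradient $g$ with $\|g(\theta)-H(\theta-\theta^*)\|\le B\|\theta-\theta^*\|^{1+\alpha}$, where $H$ is symmetric with eigenvalues in $[1/B,B]$.

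**C.3:** For some $\sigma\in[1/B,B]$ and all $i$, almost surely

$$E(\varepsilon_i|\Im_i)=0,\qquad E(\varepsilon_i^8|\Im_i)\le B,\qquad |E(\varepsilon_i^2|\Im_i)-\sigma^2|\le B\|x_i-\theta^*\|^\alpha .$$

Conditions C.1 and C.2 hold for some $B,\alpha$ whenever $L$ is continuous and has a unique interior minimizer near which its Hessian is Hölder continuous and positive definite. The algorithms do not use $B$, $\alpha$, $H$ or $\sigma$.

In Sections II and III and the Appendix, $C$ denotes a constant depending only on $B$, $\alpha$, $\Theta$ and the tuning constant $\kappa$ below. Any measurement point or final estimate outside $\Theta$ is replaced by the nearest point of $\Theta$.

### B. Horizon-Free Recursion

Stage $j\ge1$ consists of the iterations $2^j\le k<2^{j+1}$, and $j(k)$ denotes the stage containing $k$. Before stage $j$, a pilot experiment takes at most $Cj^{2p}2^{j/3}$ measurements. It returns a point $\tilde\theta_j\in\Theta$, a positive definite matrix $\bar H_j$, and a number $\bar\sigma_j>0$.

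Only rough accuracy is required. The Appendix gives a pilot and an event $G_j$, determined when the pilot ends, such that for $j\ge C$,

$$P(G_j^c)\le C2^{-3j/5},\tag{2.1}$$

$$\|\tilde\theta_j-\theta^*\|\le Cj^{-2},\qquad\|\bar H_j-H\|+|\bar\sigma_j-\sigma|\le Cj^{-\alpha}\quad\text{on }G_j.\tag{2.2}$$

Given a center $\theta$ and a size $c>0$, draw a fresh vector $\Delta$ of independent symmetric $\pm1$ variables. Take two measurements and form

$$\xi(\theta,c)=\frac{y(\theta+cd)-y(\theta-cd)}{2c}\,d,\qquad d=\bar H_j^{-1/2}\Delta.\tag{2.3}$$

Since $d$ has covariance $\bar H_j^{-1}$, this estimates the Newton direction. Define the safeguard $\Pi_j(\theta)=\theta$ if $\|\theta-\tilde\theta_j\|\le1/j$, and $\Pi_j(\theta)=\tilde\theta_j$ otherwise. Starting from $\hat\theta_2=\tilde\theta_1$, set

$$\hat\theta_{k+1}=\Pi_{j(k+1)}\big(\hat\theta_k-a_k\,\xi(\hat\theta_k,c_k)\big),\qquad a_k=\frac1{2k},\qquad c_k^2=\frac{\bar\sigma_{j(k)}}{2\sqrt k}.\tag{2.4}$$

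In contrast to [18], [19], the Hessian estimate shapes the perturbation as well as the step. Note that $a_k$ is asymptotic to $c_k^2/\sum_{l\le k}c_l^2$. This is the form of the Jacobian weight in [19, eq. (4.3)], applied here to $\theta$.

### C. Version for a Known Horizon

Fix $\kappa\ge1$, and for large $n$ let $m=\lfloor n/(5+\log\log n)\rfloor$ and $j=j(m)$. The choice $\kappa=1$ minimizes the cumulative loss.

1. Run (2.4) until $\hat\theta_m$ is available.
2. With $c^2=\kappa\bar\sigma_j\sqrt n/(2m)$, compute $\xi(\hat\theta_m,c)$ from $m$ new pairs of measurements. Let $\bar\xi$ be the average.
3. Take all remaining measurements at $\check\theta=\Pi_j(\hat\theta_m-\bar\xi)$.

## III. Cumulative Loss of the Algorithm

***Theorem 1 (Attainment):*** Let C.1–C.3 hold. The following bounds are uniform over problems with the same $B$, $\alpha$ and $\Theta$.

(a) The recursion (2.4) satisfies $ER_n\le(\sqrt2\,\sigma p+o(1))\sqrt n$.

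(b) The version in Section II-C satisfies

$$ER_n\le\Big(\frac{\kappa+\kappa^{-1}}2\,\sigma p+o(1)\Big)\sqrt n,\qquad E[L(\check\theta)-L(\theta^*)]\le\frac{\sigma p+o(1)}{2\kappa\sqrt n}.$$

Pilot measurements are included in $n$ and in $R_n$.

*Proof:* We first analyze one pair of measurements and then treat the two algorithms.

*Part (i): One pair.* Let $j$ be large and work on $G_j$. Suppose $\|\theta-\tilde\theta_j\|\le1/j$ and $c\le1/j$, and put $u=\theta-\theta^*$. The points $\theta\pm cd$ are within $C/j$ of $\theta^*$. By C.2,

$$\frac{L(\theta+cd)-L(\theta-cd)}{2c}=\frac12\int_{-1}^1d^Tg(\theta+scd)\,ds=d^THu+O\big(j^{-\alpha}(\|u\|+c)\big).$$

By (2.2), $\bar H_j^{-1}H=I+O(j^{-\alpha})$ and $\|d\|_H^2=p+O(j^{-\alpha})$. By C.3, the numerator in (2.3) has second moment $2\sigma^2+O(j^{-\alpha})$ given the past and $d$. Writing $E'$ for expectation given the past, we obtain

$$\|E'\xi-u\|\le Cj^{-\alpha}(\|u\|+c),\qquad E'\|\xi\|_H^2\le(1+Cj^{-\alpha})\frac{p\sigma^2}{2c^2}.\tag{3.1}$$

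Within $C/j$ of $\theta^*$, C.2 gives $L(x)-L(\theta^*)=(\frac12+O(j^{-\alpha}))\|x-\theta^*\|_H^2$. The excess loss of the pair is therefore at most

$$(1+Cj^{-\alpha})(\|u\|_H^2+pc^2).\tag{3.2}$$

Finally, $\Pi_j$ does not increase $\|\cdot-\theta^*\|_H$. Any point that it moves is at distance at least $1/(2j)$ from $\theta^*$ and is sent to within $Cj^{-2}$ of $\theta^*$.

*Part (ii): The recursion.* Let $v_k=E[\|\hat\theta_k-\theta^*\|_H^2\,1_{G_{j(k)}}]$ and fix $0<\nu<1/4$. Expanding the square in (2.4) and using (3.1) gives, for all large $k$,

$$v_{k+1}\le\Big(1-\frac{1-\nu}k\Big)v_k+\Big(\frac{p\sigma}4+\nu\Big)k^{-3/2}+Ck^{-3/5}\,1\{k+1\text{ is a power of }2\}.$$

The last term accounts for $G_j^c\cap G_{j+1}$ at a change of stage. It follows from (2.1) and the boundedness of the iterates.

Iterate this inequality, using $\prod_{i=l+1}^{k-1}(1-(1-\nu)/i)\le((l+1)/k)^{1-\nu}$. The initial value contributes $O(k^{-1+\nu})$, and the changes of stage contribute $O(k^{-3/5})$. Hence

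$$\sqrt k\,v_k\le\frac{p\sigma/4+\nu}{1/2-\nu}+o(1).$$

Since $\nu$ is arbitrary, $v_k\le(p\sigma/2+o(1))k^{-1/2}$.

By (3.2), (2.1) and the boundedness of $L$, iteration $k$ has expected excess loss at most $(p\sigma+o(1))k^{-1/2}$. The first $n$ measurements involve only iterations $k\le n/2+2$, together with $O(n^{1/3}\log^{2p}n)$ pilot measurements. Summing proves (a).

*Part (iii): Known horizon.* By Part (ii), step 1 costs $O(\sqrt m)=o(\sqrt n)$. Since $P(G_j^c)=O(m^{-3/5})=o(n^{-1/2})$, the event $G_j^c$ contributes negligibly to both assertions.

On $G_j$ we have $c\le1/j$ for large $n$. By (3.2), the expected cost of step 2 is at most

$$(1+o(1))\big(mv_m+\tfrac12\kappa\sigma p\sqrt n\big)=\big(\tfrac12\kappa\sigma p+o(1)\big)\sqrt n.$$

The $m$ terms in $\bar\xi$ have a common conditional mean, and their deviations from it are martingale differences. Thus (3.1) gives

$$E[\|\check\theta-\theta^*\|_H^2\,1_{G_j}]\le Cj^{-2\alpha}\Big(v_m+\frac{\sqrt n}m\Big)+(1+o(1))\frac{p\sigma}{\kappa\sqrt n}.$$

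The first term is $o(n^{-1/2})$, because $j$ is of order $\log n$ and $n/m=O(\log\log n)$. The quadratic expansion of $L$ now gives the bound on the terminal error. Step 3 costs at most $n$ times that bound, which completes (b). *Q.E.D.*

## IV. Information in Adaptively Chosen Measurements

### A. A Neighborhood of a Given Loss

A method can be tailored to any single loss, so a lower bound must refer to a neighborhood. Fix a loss $L_0$ and assume the following.

**C.4:** Given the past, a measurement of a loss $L$ at $x$ has density $\exp(\eta y-\psi(\eta))$ with respect to a fixed measure, where $\psi'(\eta)=L(x)$. Here $\eta$ ranges over an open interval on which $\psi''>0$. The loss $L_0$ satisfies C.1 and C.2, has a Hölder continuous Hessian near its minimizer $\theta_0^*$, and takes values in a compact subset of the range of $\psi'$.

This covers Gaussian noise of fixed variance, and Bernoulli and Poisson measurements. Let $H$ and $\sigma^2$ be the Hessian of $L_0$ and the measurement variance at $\theta_0^*$. From now on we use the coordinates $z=H^{1/2}(\theta-\theta_0^*)$, and write $z_i$ for the image of $x_i$.

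Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi(z)=1$ for $\|z\|\le\frac12$, and $\chi(z)=0$ for $\|z\|\ge1$. For small $\delta>0$ put $r=\delta^{1/4}$ and $\Lambda_\delta=[-\delta,\delta]^{p+1}$. Write $L_0=\psi'(\eta_0)$. For $\lambda=(\lambda_0,\lambda')\in\Lambda_\delta$, with $\lambda'\in\mathbb R^p$, define

$$\eta_\lambda(z)=\eta_0(z)+\sigma^{-2}\chi(z/r)(\lambda_0-z^T\lambda'),\qquad L_\lambda=\psi'(\eta_\lambda).\tag{4.1}$$

For Gaussian noise, this adds to $L_0$ a small affine function that is cut off away from the minimizer. Let $\zeta(z)=z$ if $\|z\|\le r$, and $\zeta(z)=0$ otherwise.

***Lemma 1:*** There are a constant $c_0>0$ and numbers $\omega=\omega(\delta)\to0$ as $\delta\to0$ such that the following hold for small $\delta$ and all $\lambda\in\Lambda_\delta$. The loss $L_\lambda$ has a unique minimizer $t$, which is a continuously differentiable function of $\lambda'$ alone. Its Jacobian $N$ satisfies $\|N-I\|\le\omega$. For $\|z\|\le r$ we have $\psi''(\eta_\lambda(z))\le(1+\omega)\sigma^2$. For every feasible $z$,

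$$L_\lambda(z)-L_\lambda(t)\ge\tfrac12(1-\omega)\|\zeta(z)-t\|^2+c_0\|z-\zeta(z)\|^2.\tag{4.2}$$

*Proof:* All estimates refer to $\delta\to0$ and are uniform in $\lambda$. The function $\sigma^2\eta_0$ has gradient zero and Hessian $I$ at the origin. By the inverse function theorem, $\sigma^2\nabla\eta_0(t)=\lambda'$ has a solution $t=O(\delta)$ with Jacobian $I+o(1)$. Since $\chi(z/r)=1$ near $t$, this point is stationary for $\eta_\lambda$.

The added term in (4.1) has second derivatives $O(\delta/r^2)=o(1)$. On the ball $\|z\|\le r$, therefore, $\sigma^2\eta_\lambda$ has Hessian $I+o(1)$, and $\psi''(\eta_\lambda)=\sigma^2+o(1)$. It follows that $L_\lambda(z)-L_\lambda(t)=(\frac12+o(1))\|z-t\|^2$ on this ball.

Outside the ball, $L_\lambda=L_0$. By C.1, for a suitable $c_0$,

$$L_\lambda(z)-L_\lambda(t)\ge L_0(z)-L_\lambda(0)\ge2c_0\|z\|^2-O(\delta)\ge c_0\|z\|^2+\|t\|^2,$$

because $\|z\|^2>\delta^{1/2}$. This proves (4.2) and uniqueness. *Q.E.D.*

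For small $\delta$, the problems $L_\lambda$ satisfy C.1–C.3 with common constants. Indeed, (4.2) gives quadratic growth, the Hessians are uniformly Hölder continuous near the origin, and the natural parameters stay in a compact set. The noise variances at the minimizers tend to $\sigma^2$ as $\delta\to0$. So Theorem 1 applies uniformly on $\Lambda_\delta$.

### B. An Inequality for the Realized Design

Give $\lambda$ a prior on a subcube of $\Lambda_\delta$ with independent coordinates. Each coordinate has a shifted and rescaled version of the density proportional to $\cos^4(\pi x/2)$ on $[-1,1]$. We write $E^\delta$ and $P^\delta$ when the cube is all of $\Lambda_\delta$, and $E_\lambda$ when $\lambda$ is fixed.

Let $\mathcal D_n$ be generated by the first $n$ measurements and all of the method's randomization. In particular, $z_{n+1}$ is $\mathcal D_n$-measurable. Put

$$\zeta_i=\zeta(z_i),\qquad\bar\zeta_n=\frac1n\sum_{i\le n}\zeta_i,\qquad S_n=\sum_{i\le n}(\zeta_i-\bar\zeta_n)(\zeta_i-\bar\zeta_n)^T.$$

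Then

$$\sum_{i\le n}\|\zeta_i-t\|^2=\operatorname{tr}S_n+n\|\bar\zeta_n-t\|^2.\tag{4.3}$$

Finally, let $\tau=\sigma(1-\omega)/\sqrt{1+\omega}$, so that $\tau\to\sigma$ as $\delta\to0$.

***Lemma 2:*** For any method and any prior of the above form, there are a random vector $s$ and a $\mathcal D_n$-measurable $\Gamma_n>0$ with the following properties. The number $\gamma=pE\Gamma_n$ is finite and does not depend on $n$. With $A_n=S_n+\Gamma_nI$,

$$E(ss^T|\mathcal D_n)\preceq(1+\omega)\sigma^{-2}A_n.\tag{4.4}$$

For every Lipschitz map $v:\mathbb R^p\to\mathbb R^p$ determined by $\mathcal D_n$, with Jacobian $v'$,

$$E(v(t)s^T|\mathcal D_n)=-E(v'(t)N|\mathcal D_n).\tag{4.5}$$

Consequently, every $\mathcal D_n$-measurable vector $T$ satisfies

$$E(\|T-t\|^2|\mathcal D_n)\ge\tau^2\operatorname{tr}A_n^{-1},\qquad E\|T-t\|^2\ge\frac{\tau^2p^2}{E\operatorname{tr}S_n+\gamma}.\tag{4.6}$$

*Proof:* Condition on $\mathcal D_n$. The method's choices do not involve $\lambda$, so the posterior density is

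$$q(\lambda)\propto\prod_{\ell=0}^p\pi_\ell(\lambda_\ell)\;\exp\sum_{i\le n}\big[\eta_\lambda(z_i)y_i-\psi(\eta_\lambda(z_i))\big],$$

where the $\pi_\ell$ are the prior densities. Extended by zero, $q$ is twice continuously differentiable and has compact support.

Let $w=\bar\zeta_n$, which is fixed by the conditioning. Define the vector of directional derivatives

$$D=\nabla_{\lambda'}+w\,\partial/\partial\lambda_0,$$

and let $s=D\log q$. Integration by parts gives (4.5), since $t$ does not depend on $\lambda_0$. It also gives $\int DD^Tq=0$, and hence

$$E(ss^T|\mathcal D_n)=E(-DD^T\log q\,|\mathcal D_n).$$

The function $\eta_\lambda(z)$ is affine in $\lambda$, with $D\eta_\lambda(z)=-\sigma^{-2}\chi(z/r)(z-w)$. The likelihood therefore contributes to $-DD^T\log q$ the matrix

$$\sigma^{-4}\sum_{i\le n}\psi''(\eta_\lambda(z_i))\,\chi(z_i/r)^2(z_i-w)(z_i-w)^T\preceq(1+\omega)\sigma^{-2}S_n.$$

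Here we used that $z_i=\zeta_i$ whenever $\chi(z_i/r)\ne0$.

Let $h_\ell=-(\log\pi_\ell)''(\lambda_\ell)$, which is positive and has finite prior mean. Since $\|w\|\le1$, the prior contributes

$$\operatorname{diag}(h_1,\dots,h_p)+h_0ww^T\preceq\Big(\sum_{\ell=0}^ph_\ell\Big)I.$$

Taking $\Gamma_n=\sigma^2E(\sum_\ell h_\ell|\mathcal D_n)$ proves (4.4) and the assertion about $\gamma$.

Now take $v(t)=t-T$ in (4.5), and let $\bar N=E(N|\mathcal D_n)$. The matrix Cauchy–Schwarz inequality gives

$$E\big((t-T)(t-T)^T|\mathcal D_n\big)\succeq\frac{\sigma^2}{1+\omega}\bar NA_n^{-1}\bar N^T.$$

The singular values of $\bar N$ are at least $1-\omega$, so taking traces proves the first part of (4.6). The second follows from $\operatorname{tr}A_n^{-1}\ge p^2/\operatorname{tr}A_n$ and Jensen's inequality. *Q.E.D.*

It is essential that $D$ depends on the data. This is what produces the centered matrix $S_n$, the same matrix that appears in (4.3).

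## V. Efficiency Theory With a Known Horizon

In this section and the next, write $\rho_n=\sum_{i\le n}E^\delta\|\zeta_i-t\|^2$. By (4.2),

$$E^\delta R_n\ge\tfrac12(1-\omega)\rho_n+c_0\sum_{i\le n}E^\delta\|z_i-\zeta_i\|^2.\tag{5.1}$$

***Theorem 2 (Sharp Lower Bound):*** Under C.4, every method has the following properties.

(a) $\displaystyle\liminf_{\delta\to0}\liminf_{n\to\infty}n^{-1/2}E^\delta R_n\ge\sigma p.$

(b) For each small $\delta$ and Lebesgue-almost every $\lambda\in\Lambda_\delta$,

$$\limsup_{n\to\infty}n^{-1/2}E_\lambda R_n\ge(1-\omega)\tau p.$$

The right side tends to $\sigma p$ as $\delta\to0$.

(c) Suppose $\limsup_{\delta\to0}\limsup_nn^{-1/2}E^\delta R_n\le\frac12(\kappa+\kappa^{-1})\sigma p$, where $\kappa\ge1$. Then all feasible estimates $T_n$ based on the $n$ measurements satisfy

$$\liminf_{\delta\to0}\liminf_{n\to\infty}\sqrt n\,E^\delta[L_\lambda(T_n)-L_\lambda(t)]\ge\frac{\sigma p}{2\kappa}.$$

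A supremum over $\lambda$ is at least a prior average. Theorems 1 and 2 therefore give

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \inf_{\text{methods}}\ \sup_{\lambda\in\Lambda_\delta}\frac{E_\lambda R_n}{\sqrt n}=\sigma p,$$

and the same holds with $\liminf$ in $n$. One algorithm attains this value at every $L_0$. Part (b) shows that the bound is not caused by rare losses. Part (c) shows that Theorem 1(b) traces the optimal trade-off as $\kappa$ varies.

*Proof:* *Part (a).* Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $A_n/(\tau\sqrt n)$. Apply (4.3) and the first part of (4.6) with $T=\bar\zeta_n$. This gives

$$\rho_n\ge E^\delta\big[\operatorname{tr}A_n+n\tau^2\operatorname{tr}A_n^{-1}\big]-\gamma=\tau\sqrt n\Big[2p+E^\delta\sum_{\ell=1}^p\frac{(\mu_\ell-1)^2}{\mu_\ell}\Big]-\gamma.\tag{5.2}$$

Together with (5.1), this proves (a).

*Part (b).* We argue as in the classical theory of superefficiency. Put $X=\operatorname{tr}S_n/\sqrt n$ and $Y=\sqrt n\|\bar\zeta_n-t\|^2$. Suppose the assertion fails. By (4.2) and (4.3), there are $a<\tau p$, an integer $n_0$, and a set $\mathcal E$ of positive measure such that $E_\lambda(X+Y)\le2a$ for all $\lambda\in\mathcal E$ and $n\ge n_0$.

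Fix $M>1$. By the Lebesgue density theorem, some subcube has a prior that gives $\mathcal E$ probability at least $1-M^{-2}$. Under that prior,

$$E\min(X,M)+E\min(Y,M)\le2a+\frac2M,\qquad P(X+Y\ge M)\le\frac{2a}M+\frac1{M^2}.$$

If $X\le M$, let $v(t)$ be the projection of $t-\bar\zeta_n$ onto the ball of radius $M^{1/2}n^{-1/4}$ about zero. Otherwise let $v=0$. The Jacobian $v'$ is positive semidefinite almost everywhere, and it equals $I$ when $X+Y<M$. Also $\operatorname{tr}(v'N)\ge(1-\omega)\operatorname{tr}v'$.

Take the trace in (4.5), then apply the Cauchy–Schwarz inequality and (4.4). Since $\{X\le M\}\in\mathcal D_n$, we obtain

$$\tau p\,P(X+Y<M)\le\big[E\min(Y,M)\big]^{1/2}\Big[E\min(X,M)+\frac\gamma{\sqrt n}\Big]^{1/2}\le a+\frac1M+\frac\gamma{2\sqrt n}.$$

Letting $n\to\infty$ and then $M\to\infty$ gives $\tau p\le a$, a contradiction.

*Part (c).* Let $V_n$ be the smallest value of $E^\delta\|T-t\|^2$ over $\mathcal D_n$-measurable $T$, and put $u_n=\sqrt nV_n/(\tau p)$. By (4.3) and (4.6),

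$$\rho_n\ge\frac{\tau^2p^2}{V_n}-\gamma+nV_n=\tau p\sqrt n\,(u_n+u_n^{-1})-\gamma.$$

The hypothesis and (5.1) force $\liminf_\delta\liminf_nu_n\ge1/\kappa$. By (4.2), the expected excess loss of $T_n$ is at least $\frac12(1-\omega)V_n$. *Q.E.D.*

The nonnegative terms discarded in part (a) determine the design of every efficient method.

***Theorem 3 (Necessity of Learning the Hessian):*** Let C.4 hold, and suppose a method satisfies $\limsup_{\delta\to0}\limsup_nn^{-1/2}E^\delta R_n\le\sigma p$. Let $Q_n=\sum_{i\le n}(x_i-\bar x)(x_i-\bar x)^T$ in the original coordinates. Then, for every $\nu>0$,

$$\lim_{\delta\to0}\limsup_{n\to\infty}P^\delta\Big(\Big\|\frac{Q_n}{\sigma\sqrt n}-H^{-1}\Big\|>\nu\Big)=0.$$

*Proof:* All limits are taken first in $n$ and then in $\delta$. The hypothesis, (5.1) and (5.2) imply

$$E^\delta\sum_\ell\frac{(\mu_\ell-1)^2}{\mu_\ell}\to0,\qquad n^{-1/2}\sum_{i\le n}E^\delta\|z_i-\zeta_i\|^2\to0.$$

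The first limit gives $A_n/(\sigma\sqrt n)\to I$ in probability. Since $E^\delta\Gamma_n$ does not depend on $n$, the same holds for $S_n$.

The scatter matrix of the $z_i$ is $Z_n=H^{1/2}Q_nH^{1/2}$. Centering is an orthogonal projection in $\mathbb R^n$, so every unit vector $e$ satisfies

$$\big|(e^TZ_ne)^{1/2}-(e^TS_ne)^{1/2}\big|^2\le\sum_{i\le n}\|z_i-\zeta_i\|^2.$$

The second limit now gives $Z_n/(\sigma\sqrt n)\to I$ in probability. *Q.E.D.*

Thus $\sigma\sqrt n\,Q_n^{-1}$ is a consistent Hessian estimate in the stated sense, whether or not the method forms one explicitly. For the cumulative loss, no averaging device can substitute for learning the curvature.

## VI. Relative Efficiency Without a Known Horizon

The algorithm of Section II-C does almost all its exploration in a vanishing fraction of the run. A horizon-free method cannot do this for every $n$, and we now quantify the resulting loss.

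***Theorem 4 (Horizon-Free Setting):*** Under C.4, let

$$c_*=\liminf_{\delta\to0}\limsup_{n\to\infty}n^{-1/2}E^\delta R_n$$

for a horizon-free method. Then $c_*\ge\sqrt{9/8}\,\sigma p$. Moreover, for every integer $1\le K<p$ and every $0<b<1$,

$$c_*\ge\sigma(p-K)\sqrt{(1+b)(1-b^K)}.\tag{6.1}$$

In particular, $c_*\ge\sqrt2\,\sigma p\,\big(1-O(\sqrt{(\log p)/p})\big)$ as $p\to\infty$, with an absolute implied constant.

*Proof:* Fix $\delta$ and let $a=\limsup_n\rho_n/(2\sqrt n)$, which we may assume is finite. By (5.1), it suffices to prove the bounds with $a$ in place of $c_*$ and $\tau$ in place of $\sigma$.

Both parts use the following consequence of the Cauchy–Schwarz inequality. If two nonnegative sequences have termwise products at least $c$, then their averages under common weights have product at least $c$.

*Part (i): All dimensions.* Let $q_n=E^\delta\|\bar\zeta_n-t\|^2$, so that $E^\delta\operatorname{tr}S_n=\rho_n-nq_n$ and $nq_n\le\rho_n=O(\sqrt n)$. Expanding the square of $\sum_{i\le n+1}(\zeta_i-t)$ gives

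$$2nE^\delta\big[(\bar\zeta_n-t)^T(\zeta_{n+1}-t)\big]\le(n+1)^2q_{n+1}-n^2q_n.$$

Apply (4.6) to the $\mathcal D_n$-measurable estimator $T=(2\zeta_{n+1}+3\bar\zeta_n)/5$. The result is

$$\Big[4(\rho_{n+1}-\rho_n)+9q_n+\frac6n\big((n+1)^2q_{n+1}-n^2q_n\big)\Big]\,\big[\rho_n-nq_n+\gamma\big]\ge25\tau^2p^2.\tag{6.2}$$

Both factors are positive. Multiply the first by $\sqrt n$, divide the second by $\sqrt n$, and average each over $n\le M$ with weights proportional to $1/n$.

Along a subsequence of $M$, the weighted averages of $\rho_n/\sqrt n$ and $\sqrt n\,q_n$ converge, say to $\bar\rho\le2a$ and $\bar q$. Summation by parts gives

$$\sum_{n\le M}n^{-1/2}(\rho_{n+1}-\rho_n)=\tfrac12\sum_{n\le M}n^{-3/2}\rho_n+O(1),$$

$$\sum_{n\le M}n^{-3/2}\big((n+1)^2q_{n+1}-n^2q_n\big)=\tfrac32\sum_{n\le M}n^{-1/2}q_n+O(1).$$

Hence (6.2) yields

$$25\tau^2p^2\le(2\bar\rho+18\bar q)(\bar\rho-\bar q)\le\tfrac{50}9\bar\rho^2\le\tfrac{200}9a^2.$$

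This is $a\ge\sqrt{9/8}\,\tau p$.

*Part (ii): High dimensions.* The idea is that slow motion of the design supplies information in only a few directions. Let $n_0=0$ and $n_j=\lceil b^{-2j}\rceil$ for $j\ge1$. Let $m_j$ be the mean of the $\zeta_i$ over the block $n_{j-1}<i\le n_j$, and define

$$F_j=\sum_{l\le j}(n_l-n_{l-1})E^\delta\|m_l-t\|^2\le\rho_{n_j}.$$

The finitely many empty blocks contribute zero.

For large $j$, split $\{1,\dots,n_j\}$ into $K+1$ groups: the last $K$ blocks and everything before them. Then $S_{n_j}=W+U$, where $W$ is the sum of the scatter matrices within groups and the between-group matrix $U$ has rank at most $K$. Applying the identity (4.3) within each group gives

$$E^\delta\operatorname{tr}W\le\rho_{n_j}-F_j+F_{j-K}.$$

Choose orthonormal vectors $e_1,\dots,e_{p-K}$ in the null space of $U$. Then

$$\operatorname{tr}A_{n_j}^{-1}\ge\sum_{\ell=1}^{p-K}\frac1{e_\ell^TA_{n_j}e_\ell}\ge\frac{(p-K)^2}{\operatorname{tr}W+p\Gamma_{n_j}}.$$

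The first part of (4.6) with $T=m_j$, followed by Jensen's inequality, gives

$$(F_j-F_{j-1})(\rho_{n_j}-F_j+F_{j-K}+\gamma)\ge(n_j-n_{j-1})\tau^2(p-K)^2.$$

Multiply each factor on the left by $b^j$, and note that $b^{2j}(n_j-n_{j-1})\to1-b^2$. The sequence $b^jF_j$ is bounded. Let $f$ be a subsequential limit of its Cesàro averages. Averaging the two factors gives

$$(1-b)f\,\big[2a-(1-b^K)f\big]\ge(1-b^2)\tau^2(p-K)^2.$$

The left side is at most $(1-b)a^2/(1-b^K)$, which proves (6.1).

For the last assertion, take $K=\lceil\sqrt{p\log p}\,\rceil$ and $b=1-\sqrt{(\log p)/p}$, so that $b^K\le1/p$. *Q.E.D.*

Table I collects the bounds. The entries for $p=100$ and $p=1000$ use $(K,b)=(8,0.7)$ and $(30,0.87)$ in (6.1).

**TABLE I.** Asymptotic cumulative loss in units of $\sigma p\sqrt n$

| Setting | Lower bound for all methods | Upper bound from Theorem 1 |
|---|---|---|
| Known horizon, every $p$ | $1$ | $1$ |
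| Horizon-free, every $p$ | $\sqrt{9/8}$ | $\sqrt2$ |
| Horizon-free, $p=100$ | $1.16$ | $\sqrt2$ |
| Horizon-free, $p=1000$ | $1.31$ | $\sqrt2$ |
| Horizon-free, $p\to\infty$ | $\sqrt2$ | $\sqrt2$ |

## VII. Conclusions

At a smooth nondegenerate interior minimum, gradient-free optimization with a known horizon costs $\sigma\sqrt n$ per parameter in cumulative loss, to first order and regardless of conditioning. Attaining this value requires spreading the measurements according to the inverse Hessian, and second-order simultaneous perturbation does so. Without a horizon, the recursion (2.4) is optimal up to a factor that tends to one with the dimension.

The results have three limitations. First, the exact horizon-free constant for fixed $p$ is not determined. Second, the lower bounds let the minimum value vary, so they do not cover problems in which it is known. Third, the upper bounds are asymptotic. The grid pilot below handles nonconvex losses at a lower-order cost that is exponential in $p$. Any other pilot with the properties in Section II-B can replace it.

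## Appendix

This appendix constructs the pilot for stage $j$. A *batch* consists of $M_j=\lceil2^{j/3}\rceil$ measurements at one point, and $\bar y(x)$ denotes the mean of a batch at $x$.

1. Take a batch at each point of the regular grid on $\Theta$ with $j^2+1$ points per coordinate. Let $\tilde\theta_j$ be the first grid point minimizing $\bar y$.
2. Put $h=1/j$ and let $e_\ell$ denote the coordinate vectors. For $\ell\le\ell'$, use four batches to set the $(\ell,\ell')$ and $(\ell',\ell)$ entries of $\bar H_j$ to
$$\frac1{4h^2}\sum_{s,s'\in\{-1,1\}}ss'\,\bar y(\tilde\theta_j+hse_\ell+hs'e_{\ell'}).$$
If the result is not positive definite, replace it by $I$.
3. Let $\bar\sigma_j^2$ be the empirical variance of one further batch at $\tilde\theta_j$. If it is zero, replace it by $1$.

There are at most $Cj^{2p}$ batches. Let $G_j$ be the event that, in every batch, the averages of $\varepsilon_i$ and of $\varepsilon_i^2-E(\varepsilon_i^2|\Im_i)$ are both at most $j^{-4}$ in absolute value.

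By C.3, both sequences are martingale differences with bounded fourth moments. Burkholder's inequality [8, Theorem 2.10] states that martingale differences $X_i$ satisfy $E(\sum X_i)^4\le CE(\sum X_i^2)^2$. Each batch average therefore has fourth moment at most $CM_j^{-2}$. Markov's inequality and a union bound give

$$P(G_j^c)\le Cj^{2p+16}2^{-2j/3}\le C2^{-3j/5},$$

which is (2.1).

Now work on $G_j$ with $j$ large. Some grid point lies within $Cj^{-2}$ of $\theta^*$, so $L(\tilde\theta_j)-L(\theta^*)\le Cj^{-4}$. Condition C.1 then gives $\|\tilde\theta_j-\theta^*\|\le Cj^{-2}$.

The formula in step 2 is exact for quadratics. By C.2, the nonquadratic part of $L$ contributes $O(h^\alpha)$, while the noise contributes $O(j^{-4}/h^2)$. Thus $\|\bar H_j-H\|\le Cj^{-\alpha}$.

Finally, $\bar\sigma_j^2$ is the batch average of $\varepsilon_i^2$ minus the squared batch average of $\varepsilon_i$. By C.3, it equals $\sigma^2+O(j^{-2\alpha})$. Neither replacement rule is invoked for large $j$, and (2.2) follows.
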